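# The Forbidden Minors of Boolean Conjunctive Queries with Intersection Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Iota-acyclicity describes the intersection join queries of ij-width one by forbidden patterns. We ask whether other complexity bounds have such descriptions.

We introduce a minor relation on hypergraphs under which both the ij-width and the running time of self-join-free intersection join queries are monotone. With the Robertson–Seymour theorem, this shows that Boolean conjunctive queries with intersection joins are well-quasi-ordered by linear-time reductions. For every $c\ge 1$, finitely many forbidden minors characterise the self-join-free queries computable in time $O(N^c)$, and likewise those of ij-width at most $c$. The optimal exponents and the ij-widths each form a well-ordered set. These results need no hardness assumption, but they are not constructive.

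For the first level above iota-acyclicity we give the forbidden minors explicitly. A hypergraph has ij-width at most $3/2$ if and only if it excludes five minors. Otherwise its ij-width is at least $5/3$.

## 1 Introduction

An intersection join asks for intervals, one from each of several relations, that have a point in common. Abo Khamis, Chichirim, Kormpa and Olteanu [1] studied Boolean conjunctive queries with such joins (IJ queries) by translating them into queries with equality joins (EJ queries). They defined the ij-width, and showed that a query of ij-width $w$ takes time $O(N^w\,\mathrm{polylog}\,N)$ on databases of size $N$. The $\iota$-acyclic queries, whose hypergraphs have no Berge cycle longer than two, have ij-width one.

This paper asks whether $\iota$-acyclicity is the first of a series. *Is every complexity bound for IJ queries described by finitely many forbidden patterns?* This looks hard to answer, since the optimal running time is unknown even for the triangle query. We show that the answer is nevertheless yes.

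Our tool is the *incidence minor*. Direct the incidence graph of a query from variables to atoms, then delete and contract edges while keeping the directions of the remaining ones. A self-join-free query is at least as hard as each of its minors, in running time (Theorem 4.2) and in ij-width (Theorem 4.6). Queries with self-joins are covered through their cores.

The graph minor theorem for directed graphs now applies. Every bound on the ij-width, and every time bound of the form $O(N^c\log^k N)$ with $c\ge1$ and $k\ge0$, has a finite set of forbidden minors (Theorem 5.2). The statement about time covers all algorithms, including those that use fast matrix multiplication. It proves that the finite set exists but does not compute it.

One consequence is that the ij-widths, and the optimal exponents, admit no infinite decreasing sequence. Hence there is a gap immediately above every value. Equality joins behave differently: the Loomis–Whitney query on $n$ variables has submodular width $n/(n-1)$, which decreases to one. A second consequence is that, for fixed $c$, hypergraphs of ij-width at most $c$ can be recognised in linear time (Corollary 5.5).

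We then work out the level above $\iota$-acyclicity. The three smallest ij-widths are
$$1,\qquad 3/2,\qquad 5/3,$$
and five explicit minors separate the second from the third (Theorem 6.1). The proof uses a general bound: a query with $d\ge2$ variables has ij-width at most $d/2$, however many atoms it has.

### 1.1 Example: The Pyramid Query

Consider
$$Q=R([A],[B],[C])\wedge S([A],[X])\wedge T([B],[X])\wedge U([C],[X]).$$
Three operations turn a database for $Q$ into an equivalent database of linear size for a larger query.

*Padding.* We may add a variable to an atom and fill the new column with one very long interval. Adding $[B]$ to $S$, $[C]$ to $T$ and $[A]$ to $U$ gives the Loomis–Whitney query on four variables. Its ij-width was computed to be $5/3$ in [1], against submodular width $4/3$ for its EJ counterpart. The pyramid inside it accounts for the difference.

*Splitting an atom.* We may replace $R$ by $R_1([I],[A])\wedge R_2([I],[B])\wedge R_3([I],[C])$, where $[I]$ holds a tuple identifier as a point interval.

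*Splitting a variable.* We may replace $U([C],[X])$ by $U([C],[X'])\wedge E([X],[X'])$, where $E$ lists $([p,p],[p,p])$ for every left endpoint $p$ in the database.

Padding undoes the deletion of an incidence, and the two splittings undo contractions. Directions matter because an atom that lists all pairs of an identifier and a point in the corresponding interval can have quadratic size. Each membership test must instead take place where a variable holding the point meets an atom holding the interval.

## 2 Related Work

**Intersection joins.** The closest work is [1]. It uses padding to embed cycles into queries that are not $\iota$-acyclic, and tuple identifiers to compress its encoding. It computes ij-widths above one for individual queries. Chan [4] gives algorithms for small patterns in box intersection graphs. Our bound $d/2$ adapts to polymatroids the partition that Overmars and Yap [16] designed for Klee's measure problem.

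**Minors and equality joins.** Binary constraint satisfaction is monotone under graph minors when time is measured in the domain size [14]. That reduction can increase the number of tuples quadratically. Bringmann and Gorbachev [3] measure the number of tuples and classify the subquadratic graph patterns for listing and related problems, with conditional lower bounds. Lanzinger [12] introduced hypergraph dilutions and linked them to graph minors when each variable occurs in at most two atoms. Our routings add a nesting condition to the embeddings of Marx [15] and of Fan, Koutris and Zhao [8]. The use of well-quasi-orders to obtain algorithms non-constructively follows Fellows and Langston [9].

**Incidence treewidth.** Chen and Grohe [6] showed that incidence treewidth, modulo homomorphic equivalence, governs tractability when relations are given as unions of products of sets. Theorem 5.4 is a quantitative counterpart for the ij-width. Lanzinger [13] compares the EJ width measures on sparse incidence graphs. In contrast to Corollary 5.5, testing whether the fractional hypertree width is at most two is NP-complete [10].

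## 3 Preliminaries

All proofs are in the appendices.

**Hypergraphs.** A hypergraph $\mathcal H$ has a finite set of vertices, also called variables, and a non-empty finite multiset of non-empty hyperedges that cover them. Its *incidence graph* $I(\mathcal H)$ has a node for each variable and each hyperedge, and an edge directed from $X$ to $e$ for each *incidence* $X\in e$. Paths, cycles, connectivity and treewidth ignore directions. The hypergraph is $\iota$-acyclic exactly when $I(\mathcal H)$ has no cycle of length at least six [1].

**Queries.** An IJ query is a conjunction of atoms $R([X_1],\dots,[X_r])$, with distinct variables within each atom. A database gives for each symbol $R$ a list of tuples of closed intervals, with repetitions allowed. Its size $N$ is the number of tuples. A *solution* chooses a real number $x(X)$ for each variable and a tuple $t$ for each atom, such that $x(X)\in t[X]$ for every variable $X$ of that atom. The query is true if it has a solution. In that case each $x(X)$ can be taken to be a left endpoint from the database.

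We write $Q_{\mathcal H}$ for the self-join-free query with hypergraph $\mathcal H$. Queries are fixed, and time is measured on a RAM that copies, compares and adds endpoints at unit cost. The *exponent* of a query is the infimum of all $c\ge1$ such that it is computable in time $O(N^c)$.

An *endomorphism* of a query maps variables to variables so that atoms go to atoms. The *core* is a minimal subquery that is the image of an endomorphism. Every endomorphism of the core is an automorphism.

**Widths.** A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. It is *edge-dominated* if $h(e)\le1$ for all hyperedges $e$. In a *tree decomposition*, every hyperedge lies in a bag and the bags containing any given vertex form a subtree. The submodular width [15] is
$$\mathrm{subw}(\mathcal K)=\max_{h}\ \min_{\mathcal T}\ \max_{B\in\mathcal T}h(B),$$
where $h$ ranges over edge-dominated polymatroids, $\mathcal T$ over tree decompositions, and $B$ over bags.

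For each variable $X$ of $\mathcal H$, order the hyperedges containing $X$, and replace $X$ in the $i$-th of them by new vertices $X_1,\dots,X_i$. Let $\tau(\mathcal H)$ be the set of hypergraphs obtained over all choices of orders. The ij-width [1] is
$$\mathrm{ijw}(\mathcal H)=\max_{\mathcal K\in\tau(\mathcal H)}\mathrm{subw}(\mathcal K).$$
Both widths are at least one.

**Graph minors.** We use three published results.

**Theorem 3.1** (Robertson and Seymour [18, (10.5)]). *In every infinite sequence $G_1,G_2,\dots$ of finite directed graphs, there are $i<j$ such that $G_i$ is isomorphic to a directed graph obtained from a subgraph of $G_j$ by contracting edges. Any edge may be contracted, and the remaining edges keep their directions.*

**Theorem 3.2** (Robertson and Seymour [17]). *Fix $k$. Given a graph and vertex sets $Z_1,\dots,Z_r$ of total size at most $k$, one can decide in polynomial time whether there are disjoint connected subgraphs containing $Z_1,\dots,Z_r$ respectively.*

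**Theorem 3.3** (Chekuri and Chuzhoy [5, Theorem 1.1]). *Every graph of treewidth $w$ has a topological minor, and hence a subgraph, of maximum degree at most three and treewidth $\Omega(w/\mathrm{polylog}\,w)$.*

## 4 From Minors to Reductions

In this section, we define the minor relation and show that it respects running time and ij-width.

### 4.1 Incidence Minors

**Definition 4.1 (Incidence Minor).** A hypergraph $\mathcal F$ is an *incidence minor*, or *minor*, of $\mathcal H$ if $I(\mathcal H)$ contains:

- pairwise disjoint trees $B_z$, one for each node $z$ of $I(\mathcal F)$;
- for each incidence $(X,e)$ of $\mathcal F$, an edge from a *variable* in $B_X$ to a *hyperedge* in $B_e$, called the *link* of $(X,e)$.

We then write $\mathcal F\preceq\mathcal H$.

In particular, deleting incidences gives a minor. The $k$-cycle, with its $k$ binary hyperedges, is a minor of $\mathcal H$ exactly when $I(\mathcal H)$ has a cycle of length at least $2k$. Thus $\iota$-acyclicity means excluding the triangle.

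**Theorem 4.2 (Reduction).** *If $\mathcal F\preceq\mathcal H$, then $Q_{\mathcal F}$ has a linear-time many-one reduction to $Q_{\mathcal H}$.*

The tree $B_X$ distributes a point, the tree $B_e$ distributes a tuple identifier, and the link tests membership. Self-joins are handled by the standard tagging argument for cores [11].

**Lemma 4.3 (Self-Joins).** *Let $\mathcal H$ be the hypergraph of the core of an IJ query $Q$. Then $Q$ and $Q_{\mathcal H}$ reduce to each other in linear time.*

### 4.2 Monotonicity of the ij-Width

Theorem 4.2 does not imply that the ij-width is monotone, since the ij-width is only an upper bound on the exponent. We need a description of the width that survives contraction.

**Definition 4.4 (Routing).** A *routing* $P$ of $\mathcal H$ assigns finite sets $P(X,e)$, not all empty, to the incidences, such that:

- for each variable $X$, the sets $P(X,e)$ are totally ordered by inclusion;
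- for each element $u$ that occurs, the incidences whose sets contain $u$ form a connected subgraph of $I(\mathcal H)$.

The *trace* $\mathcal H_P$ is the hypergraph formed by the non-empty sets $P(e)=\bigcup_{X\in e}P(X,e)$.

**Lemma 4.5.** *For every hypergraph, $\mathrm{ijw}(\mathcal H)=\max_P\mathrm{subw}(\mathcal H_P)$.*

The routing $P(X,e)=\{X\}$ gives $\mathrm{ijw}(\mathcal H)\ge\mathrm{subw}(\mathcal H)$. Routings lift from a minor to the whole hypergraph, which yields the next theorem.

**Theorem 4.6 (Monotonicity).** *If $\mathcal F\preceq\mathcal H$, then $\mathrm{ijw}(\mathcal F)\le\mathrm{ijw}(\mathcal H)$.*

## 5 From Reductions to Forbidden Minors

We now answer the question from the introduction.

**Theorem 5.1 (Well-Quasi-Ordering).** *In every infinite sequence of hypergraphs, some member is a minor of a later one. In every infinite sequence of IJ queries, with or without self-joins, some member reduces in linear time to a later one.*

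A *time bound* is a non-decreasing function $T$ with $T(N)=\Omega(N)$ and $T(2N)=O(T(N))$.

**Theorem 5.2 (Finite Characterisation).** *Fix a real $c\ge1$ and a time bound $T$. Consider any one of the following properties of a hypergraph $\mathcal H$:*

1. $\mathrm{ijw}(\mathcal H)\le c$;
2. *$Q_{\mathcal H}$ is computable in time $O(T(N))$;*
3. *$Q_{\mathcal H}$ has exponent at most $c$.*

*There is a finite set of hypergraphs such that $\mathcal H$ has the property if and only if no member of the set is a minor of $\mathcal H$.*

By Lemma 4.3, the sets for properties 2 and 3 also classify queries with self-joins, when applied to their cores.

**Corollary 5.3 (Gaps).** *The set of ij-widths and the set of exponents of IJ queries are well-ordered. For every real $c$, there is $\varepsilon>0$ such that neither set meets the open interval $(c,c+\varepsilon)$.*

There need not be a gap below a value. The $k$-cycle has submodular width $2-1/\lceil k/2\rceil$ [8]. This is also its ij-width, since $\tau$ only adds vertices that lie in a single hyperedge. So the ij-widths accumulate at two.

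To recognise the classes of Theorem 5.2 quickly, we compare the ij-width with treewidth.

**Theorem 5.4.** *If $I(\mathcal H)$ has treewidth $w$, then $\mathrm{ijw}(\mathcal H)\le w+1$ and $\mathrm{ijw}(\mathcal H)=\Omega(w/\mathrm{polylog}\,w)$.*

**Corollary 5.5 (Recognition).** *For fixed $c$ and $T$, each property in Theorem 5.2 is decidable in time polynomial in the size of $I(\mathcal H)$. The first is decidable in linear time.*

These algorithms contain the forbidden minors as constants, so the corollary only asserts that they exist.

## 6 The Level Above Iota-Acyclicity

In this section, we give the forbidden minors for ij-width $3/2$. Let $\Theta(a,b,c)$ be the graph in which two *ends* are joined by three internally disjoint paths of lengths $a$, $b$ and $c$.

| Name | Hyperedges | Incidence graph |
|---|---|---|
| Pentagon | $AB,\ BC,\ CD,\ DE,\ EA$ | cycle of length 10 |
| Pyramid | $ABC,\ AX,\ BX,\ CX$ | $\Theta(3,3,3)$ |
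| Diamond | $XY,\ XA,\ AY,\ XB,\ BY$ | $\Theta(2,4,4)$, ends are variables |
| Dual diamond | $ABC,\ CDE,\ AD,\ BE$ | $\Theta(2,4,4)$, ends are hyperedges |
| Doubled square | $AB,\ AB,\ BC,\ CD,\ DA$ | $\Theta(2,2,6)$, ends are variables |

*Table 1: The forbidden minors for ij-width at most $3/2$.*

**Theorem 6.1 (Trichotomy).** *Let $\mathcal H$ be any hypergraph.*

1. *If the triangle is not a minor of $\mathcal H$, then $\mathrm{ijw}(\mathcal H)=1$.*
2. *If the triangle is a minor of $\mathcal H$ but no hypergraph in Table 1 is, then $\mathrm{ijw}(\mathcal H)=3/2$.*
3. *If a hypergraph in Table 1 is a minor of $\mathcal H$, then $\mathrm{ijw}(\mathcal H)\ge5/3$.*

The first case is due to [1]. The pentagon attains $5/3$. The gap concerns the ij-width, and we do not claim the same gap for exponents.

**Example 6.2.** With equality joins, the two atoms on $A,B$ in the doubled square can be intersected in advance. This leaves the 4-cycle, of width $3/2$. With intersection joins, the second atom raises the width to at least $5/3$. In contrast, adding any number of atoms on the three variables of the triangle keeps its ij-width at $3/2$. □

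Three lemmas give the upper bound in the second case. The *type* of a vertex is the set of hyperedges containing it. A vertex is *private* if its type has size one. A *chain* is a set of vertices whose types are totally ordered by inclusion.

**Lemma 6.3 (Few Chains).** *Let $d\ge2$. If the non-private vertices of $\mathcal K$ can be partitioned into at most $d$ chains, then $\mathrm{subw}(\mathcal K)\le d/2$. In particular, a hypergraph with at most $d$ variables has ij-width at most $d/2$.*

The $d$-clique attains this bound.

**Lemma 6.4 (Four Hyperedges).** *If $\mathcal H$ has at most four hyperedges and has neither the pyramid nor the dual diamond as a minor, then $\mathrm{ijw}(\mathcal H)\le3/2$.*

**Lemma 6.5 (Blocks).** *If $I(\mathcal H)$ is the union of subgraphs $I(\mathcal H_1)$ and $I(\mathcal H_2)$ with at most one common node, then $\mathrm{ijw}(\mathcal H)=\max\{\mathrm{ijw}(\mathcal H_1),\mathrm{ijw}(\mathcal H_2)\}$.*

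By inspecting a longest cycle, we show that every 2-connected incidence graph avoiding Table 1 falls under Lemma 6.3 or Lemma 6.4.

## 7 Conclusion and Future Work

Finitely many forbidden minors describe every ij-width bound and every time bound for self-join-free IJ queries. The triangle is the only one needed for ij-width one, and five suffice for ij-width $3/2$.

We do not know whether the forbidden minors for ij-width at most $c$ can be computed from a rational $c$. The proof of Theorem 5.2 also gives a finite list for ij-width strictly below two, and finding it would be the analogue of [3] for intersection joins. Finally, Corollary 5.3 raises the question of the order type of the set of ij-widths.

## References

[1] M. Abo Khamis, G. Chichirim, A. Kormpa, D. Olteanu. The complexity of Boolean conjunctive queries with intersection joins. PODS 2022. arXiv:2106.13342.

[2] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. 25, 1996.

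[3] K. Bringmann, E. Gorbachev. A fine-grained classification of subquadratic patterns for subgraph listing and friends. STOC 2025.

[4] T. M. Chan. Finding triangles and other small subgraphs in geometric intersection graphs. SODA 2023. arXiv:2211.05345.

[5] C. Chekuri, J. Chuzhoy. Degree-3 treewidth sparsifiers. SODA 2015. arXiv:1410.1016.

[6] H. Chen, M. Grohe. Constraint satisfaction with succinctly specified relations. J. Comput. Syst. Sci. 76, 2010.

[7] B. Courcelle. The monadic second-order logic of graphs I. Inf. Comput. 85, 1990.

[8] A. Z. Fan, P. Koutris, H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. ICALP 2023.

[9] M. R. Fellows, M. A. Langston. Nonconstructive tools for proving polynomial-time decidability. J. ACM 35, 1988.

[10] G. Gottlob, M. Lanzinger, R. Pichler, I. Razgon. Complexity analysis of generalized and fractional hypertree decompositions. J. ACM 68, 2021.

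[11] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. J. ACM 54, 2007.

[12] M. Lanzinger. The complexity of conjunctive queries with degree 2. PODS 2022.

[13] M. Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840, 2026.

[14] D. Marx. Can you beat treewidth? Theory Comput. 6, 2010.

[15] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. J. ACM 60, 2013.

[16] M. H. Overmars, C.-K. Yap. New upper bounds in Klee's measure problem. SIAM J. Comput. 20, 1991.

[17] N. Robertson, P. D. Seymour. Graph minors XIII. The disjoint paths problem. J. Combin. Theory Ser. B 63, 1995.

[18] N. Robertson, P. D. Seymour. Graph minors XX. Wagner's conjecture. J. Combin. Theory Ser. B 92, 2004.

## A Missing Details from Section 4

### A.1 Proof of Theorem 4.2

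Take a database for $Q_{\mathcal F}$ and number its tuples $1,\dots,N$. Let $L$ list its left endpoints. Let $J$ be an interval containing all endpoints and all tuple numbers. We build the relation of each hyperedge $f$ of $\mathcal H$ as follows.

- Suppose $f\in B_e$ for a hyperedge $e$ of $\mathcal F$. Create one tuple for each tuple $t$ of $e$, with number $i$. Its entry for a variable $V\in f$ is $[i,i]$ if $(V,f)$ is an edge of $B_e$, is $t[X]$ if $(V,f)$ is the link of $(X,e)$, and is $J$ otherwise.
- Suppose $f\in B_X$ for a variable $X$ of $\mathcal F$. Create one tuple for each $p\in L$. Its entry for $V$ is $[p,p]$ if $(V,f)$ is an edge of $B_X$, and is $J$ otherwise.
- Otherwise, create the single tuple $(J,\dots,J)$.

This takes time $O(N)$.

Suppose $Q_{\mathcal F}$ has a solution with points $x(X)\in L$ and tuples $t_e$. Give every variable in $B_X$ the value $x(X)$, every variable in $B_e$ the number of $t_e$, and every other variable any value in $J$. In $B_X$ and $B_e$, choose the tuples created from $x(X)$ and $t_e$ respectively. This solves $Q_{\mathcal H}$.

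Conversely, take a solution of $Q_{\mathcal H}$. Each $B_X$ contains a variable and each $B_e$ contains a hyperedge, because each has a link. Two variables at distance two in $B_X$ have equal values, so all variables in $B_X$ share one value $x(X)$. Two hyperedges at distance two in $B_e$ use the same tuple number, so all tuples chosen in $B_e$ come from one tuple $t_e$. The link of $(X,e)$ gives $x(X)\in t_e[X]$. This solves $Q_{\mathcal F}$. ∎

### A.2 Proof of Lemma 4.3

A solution of $Q$ restricts to a solution of its core, and a solution of the core pulls back along the endomorphism. So we may assume that $Q$ is a core. Copying relations reduces $Q$ to $Q_{\mathcal H}$.

Now take a database for $Q_{\mathcal H}$. Translate the columns of each variable $X$ by a common offset into a window $W_X$, so that different variables have disjoint windows. This preserves the answer. Interpret each symbol $R$ of $Q$ as the union of the relations of the atoms with symbol $R$. Every solution of $Q_{\mathcal H}$ then solves $Q$.

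Conversely, let $x$ be the point assignment of a solution of $Q$. Define $\varphi$ by $x(X)\in W_{\varphi(X)}$. If the tuple chosen for an atom $a$ comes from the relation of an atom $b$, then $\varphi(a)=b$. So $\varphi$ is an endomorphism, and hence an automorphism. Choose for each atom $b$ the tuple used by $\varphi^{-1}(b)$. Together with $x\circ\varphi^{-1}$, this solves $Q_{\mathcal H}$. ∎

### A.3 Proof of Lemma 4.5

Every member of $\tau(\mathcal H)$ is a trace: put $P(X,e)=\{X_1,\dots,X_i\}$ when $e$ is the $i$-th hyperedge containing $X$.

Conversely, let $P$ be a routing. Order the hyperedges $e_1,e_2,\dots$ at each variable $X$ so that the sets $P(X,e_i)$ increase. Let $\mathcal K\in\tau(\mathcal H)$ be the result. Put $\pi(X_i)=P(X,e_i)$ and extend $\pi$ to sets by taking unions. Then $\pi$ maps the hyperedge of $\mathcal K$ that comes from $e$ to $P(e)$.

Let $h$ be an edge-dominated polymatroid of $\mathcal H_P$. Since $\pi$ preserves unions and $\pi(S\cap S')\subseteq\pi(S)\cap\pi(S')$, the function $h\circ\pi$ is an edge-dominated polymatroid of $\mathcal K$.

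Apply $\pi$ to the bags of any tree decomposition of $\mathcal K$. Every $P(e)$ lies in a resulting bag. To check connectivity, identify the vertex $X_i$ with the incidence $(X,e_i)$. Two incidences with a common node correspond to vertices in a common hyperedge of $\mathcal K$, so their subtrees meet. The incidences carrying an element $u$ are connected, so the union of their subtrees is connected.

We thus obtain a tree decomposition of $\mathcal H_P$ whose width under $h$ equals the original width under $h\circ\pi$. Hence $\mathrm{subw}(\mathcal H_P)\le\mathrm{subw}(\mathcal K)$. ∎

### A.4 Proof of Theorem 4.6

Let $P$ be a routing of $\mathcal F$, and let $P(X)$ be the largest of the sets $P(X,e)$. Define $P'$ on $I(\mathcal H)$ as follows. Every edge of a tree $B_z$ carries $P(z)$, the link of $(X,e)$ carries $P(X,e)$, and all other edges carry $\emptyset$.

A variable in $B_X$ sees only $\emptyset$ and sets of the form $P(X,e)$. A variable in $B_e$ is on no link, so it sees only $\emptyset$ and $P(e)$. Thus the sets at each variable are nested.

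If an element occupies the connected subgraph $Z$ of $I(\mathcal F)$, then under $P'$ it occupies the links of the edges of $Z$ and the trees of the nodes of $Z$. This subgraph is connected, so $P'$ is a routing.

Every hyperedge $f\in B_e$ has $P'(f)=P(e)$. Every other non-empty $P'(f)$ equals some $P(X)$, and so lies inside some $P(e)$. The two traces therefore have the same maximal hyperedges and the same submodular width. Lemma 4.5 completes the proof. ∎

## B Missing Details from Section 5

### B.1 Proofs of Theorems 5.1 and 5.2 and Corollary 5.3

Apply Theorem 3.1 to the directed incidence graphs of a sequence $\mathcal H_1,\mathcal H_2,\dots$. For some $i<j$, the graph $I(\mathcal H_i)$ arises from a subgraph of $I(\mathcal H_j)$ by contractions. Let $B_z$ be a spanning tree of the part contracted to $z$. The edge from $X$ to $e$ comes from an edge with its tail in $B_X$ and its head in $B_e$. Tails are variables and heads are hyperedges, so this edge is a link. Hence $\mathcal H_i\preceq\mathcal H_j$. For a sequence of queries, apply this to the hypergraphs of their cores, and use Theorem 4.2 and Lemma 4.3. This proves Theorem 5.1.

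Each property in Theorem 5.2 passes to minors, by Theorems 4.6 and 4.2. Repeatedly choose a hypergraph that lacks the property and has none of the earlier choices as a minor. By Theorem 5.1, the process stops. At that point every hypergraph lacking the property has a chosen minor, and no hypergraph with the property does. This proves Theorem 5.2.

An infinite strictly decreasing sequence of ij-widths would contradict Theorems 5.1 and 4.6. Such a sequence of exponents would contradict Theorem 5.1. So both sets are well-ordered. If either set has elements above $c$, it has a least such element, which gives $\varepsilon$. ∎

### B.2 Proof of Theorem 5.4

Take $\mathcal K\in\tau(\mathcal H)$ and a tree decomposition of $I(\mathcal H)$ with bags of size at most $w+1$. In each bag, replace every variable $X$ by all its vertices $X_i$, and every hyperedge by the vertices of its counterpart in $\mathcal K$.

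The vertex $X_i$ now occupies the subtree of $X$ and the subtrees of some neighbours of $X$. Each of the latter meets the former, so we have a tree decomposition of $\mathcal K$. All vertices $X_i$ of one variable lie in a common hyperedge. So each bag is covered by at most $w+1$ hyperedges, and $\mathrm{subw}(\mathcal K)\le w+1$.

For the lower bound, take the subgraph given by Theorem 3.3 and drop its isolated nodes. It is $I(\mathcal F)$ for a minor $\mathcal F$ whose hyperedges have size at most three. Let $w'$ be its treewidth.

A tree decomposition of $\mathcal F$ with bags of size at most $b$ gives one of $I(\mathcal F)$ with bags of size at most $b+1$: attach a leaf for each hyperedge node, holding that node and its variables. So $b\ge w'$. The polymatroid $h(S)=|S|/3$ now gives
$$\mathrm{ijw}(\mathcal H)\ge\mathrm{ijw}(\mathcal F)\ge\mathrm{subw}(\mathcal F)\ge w'/3. \qquad ∎$$

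### B.3 Proof of Corollary 5.5

By Theorem 5.2, it suffices to test $\mathcal F\preceq\mathcal H$ for fixed $\mathcal F$. There are polynomially many choices of links. Each choice prescribes a bounded number of nodes for each tree $B_z$, and Theorem 3.2 decides whether the trees exist.

For the first property, Theorem 5.4 gives a constant $k$ such that $\mathrm{ijw}(\mathcal H)\le c$ forces $I(\mathcal H)$ to have treewidth at most $k$. In linear time, Bodlaender's algorithm [2] finds a decomposition of that width or reports that none exists. Containing a fixed minor is a monadic second-order property of the directed graph $I(\mathcal H)$. By Courcelle's theorem [7], it can be tested in linear time on such a decomposition. ∎

## C Missing Details from Section 6

When proving $\mathrm{subw}(\mathcal K)\le w$ for $w\ge1$, we may delete private vertices, since each original hyperedge can be attached afterwards as a leaf bag. We may also delete a hyperedge contained in another.

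### C.1 Proof of Lemma 6.3

Delete the private vertices and let $C_1,\dots,C_d$ be the chains, some possibly empty. Order each chain by decreasing type. Every hyperedge then meets every chain in a prefix.

**Two chains.** Consider a family of sets, each the union of a prefix of one fixed chain and a prefix of another. It has a tree decomposition whose bags are its members. Indeed, arrange the maximal members on a path by increasing first prefix. Their second prefixes then decrease, so the path is a decomposition. Attach the other members as leaves.

**The central bag.** Fix an edge-dominated polymatroid $h$. We choose a prefix $P_k$ of $C_k$ for $k=1,\dots,d$ in turn, and call a hyperedge $e$ *$k$-deep* if $e\cap C_k\supsetneq P_k$. Let $P_k$ be the longest prefix that either has $h$-value at most $1/2$, or lies in a hyperedge that is $j$-deep for some $j<k$.

By this choice, a hyperedge is $k$-deep for at most one $k$. Moreover, any two $k$-deep hyperedges share a prefix of value greater than $1/2$. Write $P_{\le k}=P_1\cup\dots\cup P_k$.

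**Claim.** *For $0\le k\le d$, we have $h(P_{\le k})\le k/2$. If $e$ is $j$-deep for some $j\le k$, then $h(P_{\le k}\cup e)\le(k+1)/2$.*

Call an index $i\le k$ *light* if $h(P_i)\le1/2$, and *heavy* otherwise. For heavy $i$, choose a hyperedge $e_i\supseteq P_i$ that is $p(i)$-deep for some $p(i)<i$, and call $i$ a *child* of $p(i)$. For the second statement, add an extra heavy index $k+1$ with $e_{k+1}=e$ and $p(k+1)=j$.

Build a set by going through the indices in increasing order. Add $e_i$ if $i$ is heavy, add $P_i$ if $i$ is light and childless, and add nothing otherwise. The final set contains $P_{\le k}$, since the hyperedge of any child of $i$ contains $P_i$. We bound the increase of $h$ at each step.

- A light childless index contributes at most $1/2$.
- The first child of a light index contributes at most one. We split this equally between the child and its parent.
- For any other heavy $i$, the hyperedge $e_i$ shares a prefix of value greater than $1/2$ with a hyperedge already added. That hyperedge is $e_{p(i)}$ if $p(i)$ is heavy, and belongs to the first child of $p(i)$ otherwise. By submodularity, $i$ contributes less than $1/2$.

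Every index is charged at most $1/2$, which proves the claim.

**The decomposition.** Take $P_{\le d}$ as the central bag. It has value at most $d/2$ and contains every hyperedge that is not deep. For each $j$ that has $j$-deep hyperedges, we attach one subtree.

If $j<d$, take the two-chain decomposition of the sets $e\cap(C_j\cup C_d)$ over all $j$-deep $e$, and add $P_{\le d-1}$ to every bag. The bags become $e\cup P_{\le d-1}$, and have value at most $d/2$ by the claim. Join the central bag to a bag with the longest prefix of $C_d$.

If $j=d$, use the sets $e\cap(C_{d-1}\cup C_d)$ and add $P_{\le d-2}$. The bags become $e\cup P_{\le d-2}$, and have value at most $1+(d-2)/2=d/2$. Join the central bag to a bag with the longest prefix of $C_{d-1}$.

Vertices of $C_j\setminus P_j$ occur only in the $j$-th subtree. Every other vertex of that subtree lies in both its attachment bag and the central bag. So this is a tree decomposition of width at most $d/2$.

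Finally, in any member of $\tau(\mathcal H)$, the vertices that come from one variable form a chain. ∎

### C.2 Proof of Lemma 6.4

Number the hyperedges and write types as strings of digits. Any hypergraph with at most three hyperedges has submodular width at most $3/2$. This follows from Lemma 6.3 by grouping the types as $\{12,123\}$, $\{13\}$ and $\{23\}$.

Let $\mathcal K\in\tau(\mathcal H)$ have hyperedges $e_1,\dots,e_4$, and delete its private vertices. The types that come from one variable are nested, so distinct types of equal size come from distinct variables. Let $\Gamma$ be the graph on $\{1,2,3,4\}$ whose edges are the types of size two that occur.

**Case 1: $\Gamma$ misses both edges of a perfect matching.** Say it misses $13$ and $24$. Then $e_i\subseteq e_{i-1}\cup e_{i+1}$ for all $i$ modulo four. For any edge-dominated polymatroid $h$,
$$
\begin{aligned}
h(e_{i-1}\cup e_i)+h(e_i\cup e_{i+1})&\le 2+2h(e_i)-h(e_{i-1}\cap e_i)-h(e_i\cap e_{i+1})\\
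&\le 2+h(e_i)\le3.
\end{aligned}
$$
Consider the two-bag decompositions $\{e_1\cup e_2,\ e_3\cup e_4\}$ and $\{e_2\cup e_3,\ e_4\cup e_1\}$. The inequality applies to every pair consisting of one bag from each. So one of the two has width at most $3/2$.

Outside Case 1, $\Gamma$ has an edge from each of the three perfect matchings. These edges meet pairwise, so they form a star or a triangle.

**Case 2: $\Gamma$ contains a star with three edges.** Say the types $12,13,14$ come from variables $A,B,C$. All remaining vertices from these variables lie in $e_1$, so every type avoiding $1$ comes from another variable.

If $234$ occurs, its variable together with $A,B,C$ gives the pyramid as a subgraph of $I(\mathcal H)$. If two of $23,24,34$ occur, their variables together with $A,B,C$ give the dual diamond. So at most one type avoids $1$, and we may assume that it is $23$. Then $e_4\subseteq e_1$, and deleting $e_4$ leaves three hyperedges.

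**Case 3: $\Gamma$ contains a triangle and no such star.** Then $\Gamma$ has exactly three edges, say $12,13,23$.

Suppose all four types of size three occur. They come from four distinct variables. For the variables of $123$, $134$, $124$ and $234$, keep only the incidences with $12$, $13$, $14$ and $234$ respectively. This gives the pyramid, a contradiction.

So some type of size three is absent. Group each pair $ij\in\{12,13,23\}$ with $ij4$. If $123$ occurs, put it in a group whose type $ij4$ is absent. Put $1234$ in any group. This gives three chains, and Lemma 6.3 applies. ∎

### C.3 Proof of Lemma 6.5

Theorem 4.6 gives one inequality. For the other, take $\mathcal K\in\tau(\mathcal H)$ with its routing $P$ from Section A.3, and fix an edge-dominated polymatroid $h$. The restriction of $P$ to $\mathcal H_i$ is a routing, and $h$ is edge-dominated on its trace. By Lemma 4.5, that trace has a decomposition $\mathcal T_i$ of width at most $\mathrm{ijw}(\mathcal H_i)$ under $h$.

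If there is no common node, join $\mathcal T_1$ and $\mathcal T_2$ arbitrarily. If the common node is a variable $X$, the vertices shared by the traces form a prefix of $X_1,X_2,\dots$. This prefix lies in a hyperedge of each trace, and we join two bags containing it.

If the common node is a hyperedge $e$, the traces are disjoint, and $P(e)$ is the union of one hyperedge from each. Join bags containing these two parts through a new bag $P(e)$, which has value at most one. ∎

### C.4 Proof of Theorem 6.1

If the triangle is not a minor, then $\mathcal H$ is $\iota$-acyclic and has ij-width one [1]. If it is a minor, then $\mathrm{ijw}(\mathcal H)\ge3/2$ by Theorem 4.6, since the triangle has submodular width $3/2$.

**The five minors force width at least $5/3$.** The table gives a routing of each hypergraph with elements $1,\dots,5$. A variable carries the stated set on all its incidences, except where noted.

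| Hypergraph | Routing | Trace |
|---|---|---|
| Pentagon | $A=12$, $B=23$, $C=34$, $D=45$, $E=15$ | $123,234,345,145,125$ |
| Pyramid | $A=1$, $B=2$, $C=3$, $X=45$ | $123,145,245,345$ |
| Diamond | $X=12$, $Y=34$, $A=5$, $B=4$; but $Y=3$ in $XY$ | $123,125,345,124,34$ |
| Dual diamond | $A=1$, $B=2$, $C=3$, $D=E=45$ | $123,345,145,245$ |
| Doubled square | $A=12$, $B=34$, $C=45$, $D=15$; but $B=3$ in the first $AB$, and $A=2$ in the second | $123,234,345,145,125$ |

In each row, the sets at a variable are nested and each element occupies a connected set of incidences. In each trace, every pair of elements lies in a hyperedge. By the Helly property of subtrees, every tree decomposition has a bag with all five elements. The polymatroid $h(S)=|S|/3$ is edge-dominated, so the trace has submodular width at least $5/3$. Lemma 4.5 and Theorem 4.6 prove the third statement.

**Excluding them gives width at most $3/2$.** Suppose $\mathcal H$ has no minor from Table 1. By Lemma 6.5, we may assume that $I(\mathcal H)$ is a single edge, which has width one, or is 2-connected. In the latter case, let $Z$ be a longest cycle. Since the pentagon is excluded, $Z$ has length 4, 6 or 8.

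An *ear* is a path of length $\ell\ge2$ with distinct ends on $Z$ and all other nodes outside $Z$. Let $\delta$ be the distance along $Z$ between its ends. The graph is bipartite, so $\ell$ and $\delta$ have the same parity. Since $Z$ is longest, $\ell\le\delta\le4$. We rule out three of the four possible pairs $(\ell,\delta)$.

- The pair $(2,4)$ gives $\Theta(2,4,4)$, which is the diamond or the dual diamond.
- The pair $(3,3)$ gives $\Theta(3,3,3)$ or $\Theta(3,3,5)$. The first is the pyramid. In the second, taking three consecutive inner nodes of the long path as one tree gives the pyramid as a minor.
- The pair $(4,4)$ gives $\Theta(4,4,4)$. Taking one end and its three neighbours as one tree gives the pyramid as a minor. This tree represents $ABC$ if the end is a variable, and $X$ if the end is a hyperedge.

So every ear has $\ell=\delta=2$. No two nodes outside $Z$ are adjacent, since two disjoint paths from them to $Z$ would give an ear of length at least three. Hence each outside node has at least two neighbours, all on $Z$ and pairwise at distance two along $Z$.

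Say that an outside node *doubles* a node $u$ of $Z$ if it is adjacent to both neighbours of $u$ on $Z$. Every outside node doubles a node of its own kind, variable or hyperedge.

Two consecutive nodes $u,v$ of $Z$ cannot both be doubled. If $u'$ and $v'$ doubled them, we could lengthen $Z$ by replacing its segment $p,u,v,q$ with $p,u',v,u,v',q$.

Three cases remain.

*No hyperedge lies outside $Z$.* Then $\mathcal H$ has at most four hyperedges, and Lemma 6.4 applies. This case includes every $Z$ of length 8, since doubling one of its hyperedges would give the doubled square.

*A hyperedge lies outside $Z$, but no variable does.* Then $Z$ has length at most 6, so $\mathcal H$ has at most three variables. Lemma 6.3 applies.

*Both kinds of node lie outside $Z$.* Then $Z$ has length 6, because on a 4-cycle every variable is next to every hyperedge. Fix a doubled hyperedge $e$ of $Z$. The only variable of $Z$ that can be doubled is the variable $Y$ opposite to $e$. So every outside variable lies in exactly the two hyperedges next to $Y$ on $Z$.

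Exchanging $Y$ with an outside variable gives another longest cycle, on which $e$ is still doubled. The same argument then shows that $Y$ also lies in exactly these two hyperedges. In any member of $\tau(\mathcal H)$, the non-private vertices from $Y$ and from the outside variables therefore have the same type, and form one chain. The other two variables of $Z$ give two more chains, and Lemma 6.3 yields $\mathrm{ijw}(\mathcal H)\le3/2$. ∎
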